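\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\widehat}
\newcommand{\unif}{\mathsf{u}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\title{Multiple-Source Regression with Arbitrary Conditionals:\\
Minimax Guarantees and a Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze multiple-source adaptation for the squared loss when the $p$ source domains have arbitrary, possibly conflicting, conditional distributions. Suppose that each source predictor has excess risk at most $\e$ on its own domain. We show that distribution-weighted combinations come within $\e$ of the minimax risk over \emph{all} predictors, and we give a polynomial-time algorithm that finds a single combination within $\e(1+\frac12\ln p)+\delta$ of it. The algorithm adds an entropy term of temperature $\tau$ to the DC program of Hoffman, Mohri and Zhang. This program has a sharp transition at $\tau=\e/2$. At or above that value, every stationary point is a global optimum and the program is solvable in polynomial time. Below it, the program is PPAD-hard. Moreover, every separable penalty that improves the constant $\frac12$ in our guarantee leads to a PPAD-hard program.
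\end{abstract}

\section{Introduction}

A learner is often handed one predictor per source domain and asked for a single predictor that is accurate on an unknown mixture of these domains. The domains usually differ in their inputs, and often also in how inputs are labeled. Two communities may give different ratings to the same review, and two hospitals may see different outcomes for the same symptoms.

\citet{MMR08,MMR09} treated the case of a common labeling function. Using Brouwer's theorem, they proved that for some parameter $z$ the \emph{distribution-weighted combination} $h_z$ is accurate on every mixture. \citet{HMZ17,HMZ18} extended this result to a common conditional distribution and proposed to find $z$ by DC (difference of convex) programming; see also \citet{CMSZ21}.

That work leaves two questions for regression. The first concerns distinct conditionals. The guarantee of \citet[Theorem~6]{HMZ17} involves R\'enyi divergences between conditionals, which are infinite when deterministic labels conflict. Its parameter $z$ depends on the unknown target, and the DC algorithm does not cover that case. The second question concerns optimization. The DC algorithm is only known to reach a stationary point. That point was globally optimal in the experiments, but no guarantee was proved for it.

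Closest to our setting, \citet{TM25} showed that if the sources supply their exact Bayes predictors, then the combination given by the least favorable mixture is minimax optimal. \citet{WSPY25} allow imperfect sources and use their predictions as pseudo-labels. With sources of excess risk $\e$, both approaches can lose order $\sqrt\e$ in worst-case risk (Proposition~\ref{prop:plugin}). \citet{WBG23} aggregate source models with input-independent weights for a given target marginal.

Our first contribution is an algorithm whose excess worst-case risk is linear in $\e$, with no assumption relating the conditionals. Let $\OPT$ be the smallest worst-case loss of any function of $x$. In polynomial time, we find $z$ such that
\[
\max_{\lambda}\ \cL(D_\lambda,h_z)\ \le\ \OPT+\e+\frac{\e}{2}\ln p+\delta ,
\]
where $D_\lambda$ ranges over all mixtures of the sources. The algorithm only asks each source for the loss of the current combination. It rests on one inequality: the vector of source losses, as a function of $z$, fails to be monotone by at most $\e/2$ times the Hessian of the negative entropy.

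Our second contribution shows that $\e/2$ is the exact threshold. The original DC program can have very poor local minima, already for two sources. With an entropy term of temperature $\tau\ge\e/2$, all its stationary points are global optima. For any fixed ratio $\tau/\e<1/2$, it is PPAD-hard. Finally, no other separable penalty gives a tractable program with a better leading term than $\frac\e2\ln p$, unless PPAD has polynomial-time algorithms.

Several of our tools are standard. Our entropic fixed point is a logit equilibrium in the sense of \citet{MP95}. Regularized multiplicative updates for monotone problems were analyzed by \citet{CWC21} and \citet{S23}, and gap functions are treated by \citet{FP03}. Our reductions start from the \textsc{Pure-Circuit} problem of \citet{DFHM22}.

\section{Problem set-up}

Let $\mathcal X$ be a finite input space and let $D_1,\dots,D_p$, $p\ge2$, be arbitrary distributions over $\mathcal X\times\R$. We write $D_k(x)$ for the marginals and $\|g\|_k^2=\sum_xD_k(x)g(x)^2$. The loss of a predictor $h$ is $\cL(D,h)=\mathbb E_{(x,y)\sim D}[(h(x)-y)^2]$. If $f_k$ is the regression function of $D_k$, then $\cL(D_k,h)=\cL(D_k,f_k)+\|h-f_k\|_k^2$.

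Source $k$ supplies a predictor $h_k$ with error $e_k=h_k-f_k$. We assume a known bound $\e$ on the \emph{excess} risks:
\[
\|e_k\|_k^2\le\e\qquad\text{for all }k\in[p].
\]
Label noise therefore does not count towards $\e$. All labels and predictions lie in an interval of length $\sqrt M$, so losses are at most $M$.

Let $\Delta$ be the simplex in $\R^p$, $\Delta^\circ$ its relative interior, and $\unif$ its uniform element. For $z\in\Delta^\circ$, let $D_z=\sum_kz_kD_k$ and
\[
h_z(x)=\sum_{k=1}^p\frac{z_kD_k(x)}{D_z(x)}\,h_k(x),\qquad \ell_k(z)=\cL(D_k,h_z).
\]
We discard the points outside all supports. The denominator is then positive, so the smoothing parameter of previous work is not needed. As in the program of \citet{HMZ17}, we assume that the losses $\ell_k(z)$ can be evaluated.

When the conditionals conflict, no predictor is optimal on all domains, so we compare with the best compromise. For a vector of baselines $b\in[0,M]^p$, define
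\[
\OPT(b)=\inf_{g\colon\mathcal X\to\R}\ \max_{k\in[p]}\ \big[\cL(D_k,g)-b_k\big],\qquad \OPT=\OPT(0).
\]
The choice $b=0$ gives the minimax risk. The choice $b_k=\cL(D_k,g)$ gives $\OPT(b)\le0$ and yields a comparison with a given predictor $g$ on every mixture.

\section{Theoretical analysis}

In this section, we first give a condition on $z$ that implies a minimax guarantee (Section~\ref{sec:mixture}). We then prove the monotonicity inequality that makes this condition attainable (Section~\ref{sec:monotone}), and extend both results to estimated marginals (Section~\ref{sec:estimate}).

For $a\in\R^p$, let $E_a(x)=\sum_ka_kD_k(x)e_k(x)$. The Cauchy--Schwarz inequality at each $x$ gives, for all $z\in\Delta^\circ$,
\begin{equation}\label{eq:cs}
\sum_x\frac{E_a(x)^2}{D_z(x)}\ \le\ \sum_k\frac{a_k^2}{z_k}\|e_k\|_k^2\ \le\ \e\sum_k\frac{a_k^2}{z_k}.
\end{equation}

\subsection{Mixture target distribution}\label{sec:mixture}

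Like \citet{MMR08}, we first bound the loss of $h_z$ on $D_z$, and then choose $z$ so as to balance the domains.

\begin{lemma}\label{lem:average}
For any $z\in\Delta^\circ$ and any function $g$, we have $\cL(D_z,h_z)\le\cL(D_z,g)+\e$.
\end{lemma}
\begin{proof}
By definition of $h_z$, we have $\sum_kz_kD_k(h_z-f_k)=E_z$ at every $x$. Let $v=h_z-g$. Since $(h_z-f_k)^2-(g-f_k)^2=2v(h_z-f_k)-v^2$,
\[
\cL(D_z,h_z)-\cL(D_z,g)=\sum_x\big(2vE_z-D_zv^2\big)\le\sum_x\frac{E_z^2}{D_z}\le\e,
\]
where the last step is \eqref{eq:cs} with $a=z$.
\end{proof}

For a temperature $\tau\ge0$, define
\begin{equation}\label{eq:gap}
F_k(z)=\ell_k(z)-b_k-\tau\ln(pz_k),\qquad
\Gamma_\tau(z)=\max_{k}F_k(z)-\sum_kz_kF_k(z).
\end{equation}
The gap $\Gamma_\tau$ is nonnegative, and it vanishes exactly when all $F_k(z)$ are equal. For $\tau=0$ and $b=0$, it is the objective of \citet{HMZ17}.

\begin{theorem}\label{th:mixture}
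For any $\tau>0$, the gap $\Gamma_\tau$ has a zero in $\Delta^\circ$. For any $\tau\ge0$, $z\in\Delta^\circ$ and $\lambda\in\Delta$,
\[
\cL(D_\lambda,h_z)-\langle\lambda,b\rangle\ \le\ \OPT(b)+\e+\tau\KL(\lambda\,\|\,\unif)+\Gamma_\tau(z).
\]
\end{theorem}
\begin{proof}
Map $z$ to the probability vector proportional to $\big(e^{(\ell_k(z)-b_k)/\tau}\big)_k$. This map is continuous and sends $\{z\in\Delta\colon\min_k z_k\ge e^{-2M/\tau}/p\}$ to itself. By Brouwer's theorem it has a fixed point, at which all $F_k$ are equal.

By Lemma~\ref{lem:average}, $\langle z,F(z)\rangle\le\langle z,\ell(z)-b\rangle\le\OPT(b)+\e$. Hence
\[
\langle\lambda,\ell(z)-b\rangle=\langle\lambda,F(z)\rangle+\tau\sum_k\lambda_k\ln(pz_k)
\le\OPT(b)+\e+\Gamma_\tau(z)+\tau\sum_k\lambda_k\ln(pz_k).
\]
The last sum equals $\KL(\lambda\,\|\,\unif)-\KL(\lambda\,\|\,z)$, which completes the proof.
\end{proof}

Since $\KL(\lambda\,\|\,\unif)\le\ln p$, a small temperature gives a combination with worst-case loss at most $\OPT+\e+\delta$. The term $\e$ is necessary, as the case of identical sources shows. For a common deterministic labeling function, $\OPT=0$, and we recover the guarantee of \citet{MMR08} for the squared loss.

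The linear dependence on $\e$ is lost if $z$ is chosen as though the sources were exact.

\begin{proposition}\label{prop:plugin}
For any deterministic method that uses only the marginals and the predictors $h_k$, there is an instance with $p=2$ and $\OPT=1$ on which its worst-case loss is at least $1+2\sqrt\e$. The same holds for the method that maximizes $\cL(D_z,h_z)$ over $z$.
\end{proposition}
\begin{proof}
Take a single input, $h_1=-1$, $h_2=1$, and deterministic labels $h_k+e$, where $e=\pm\sqrt\e$. A prediction $\h y$ has worst-case loss $(1+|\h y-e|)^2$. Thus $\OPT=1$, and $|\h y-e|\ge\sqrt\e$ for one of the two signs. Also, $\cL(D_z,h_z)=4z_1z_2+\e$ is maximized at $z=\unif$, where $\h y=0$.
\end{proof}

\subsection{Monotonicity of the source losses}\label{sec:monotone}

Raising the weight of a source need not lower its loss, since it also gives more weight to the errors of that source. The next lemma bounds this effect by a quantity that depends neither on $M$ nor on the distributions.

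\begin{lemma}\label{lem:monotone}
For any $z\in\Delta^\circ$ and any $a\in\R^p$ with $\sum_ka_k=0$,
\[
\frac{d}{dt}\Big|_{t=0}\langle a,\ell(z+ta)\rangle\ \le\ \frac\e2\sum_k\frac{a_k^2}{z_k}.
\]
Consequently, for all $z,z'\in\Delta^\circ$,
\begin{equation}\label{eq:monotone}
\langle z-z',F(z)-F(z')\rangle\le-\Big(\tau-\frac\e2\Big)\big[\KL(z\,\|\,z')+\KL(z'\,\|\,z)\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $\dot h$ be the derivative of $h_{z+ta}$ at $t=0$. Then $D_z\dot h=\sum_ka_kD_k(h_k-h_z)$, and so $\sum_ka_kD_k(h_z-f_k)=E_a-D_z\dot h$. Therefore
\[
\frac{d}{dt}\Big|_{t=0}\langle a,\ell(z+ta)\rangle
=2\sum_x\dot h\,\big(E_a-D_z\dot h\big)\le\sum_x\frac{E_a^2}{2D_z},
\]
and \eqref{eq:cs} gives the first claim. Integrate it along the segment from $z'$ to $z$, with $a=z-z'$. The right-hand side integrates to $\frac\e2\langle z-z',\ln z-\ln z'\rangle$, and this inner product is the bracket in \eqref{eq:monotone}.
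\end{proof}

\subsection{Estimated marginal distributions}\label{sec:estimate}

Suppose now that the combination $\h h_z$ is formed from probability estimates $\h D_k(x)$ with the same supports as the marginals. Losses are still measured on the true domains. Define
\[
\chi=\max_k\sum_{x\colon D_k(x)>0}\frac{(D_k(x)-\h D_k(x))^2}{\min\{D_k(x),\h D_k(x)\}},
\qquad \h\e=\big(\sqrt\e+\sqrt{M\chi}\big)^2 .
\]
Each sum is at most the sum of the two $\chi^2$-divergences between $D_k$ and $\h D_k$.

\begin{theorem}\label{th:estimate}
Lemma~\ref{lem:average}, Theorem~\ref{th:mixture} and Lemma~\ref{lem:monotone} hold for $\h h_z$, with $\h\e$ in place of $\e$.
\end{theorem}
\begin{proof}
Fix $z$. Let $m_k=\min\{D_k,\h D_k\}$ and $\rho_k=D_k(\h h_z-f_k)-\h D_k(\h h_z-h_k)$. Then $|\rho_k|\le m_k|e_k|+\sqrt M\,|D_k-\h D_k|$, so $\sum_x\rho_k^2/m_k\le\h\e$ by Minkowski's inequality. Redefine $E_a=\sum_ka_k\rho_k$. Both $D_z$ and $\h D_z$ dominate $\sum_kz_km_k$, so $\sum_xE_a^2/D_z$ and $\sum_xE_a^2/\h D_z$ are at most $\h\e\sum_ka_k^2/z_k$. The two identities used above become
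\[
\sum_kz_kD_k(\h h_z-f_k)=E_z,\qquad \sum_ka_kD_k(\h h_z-f_k)=E_a-\h D_z\dot h,
\]
and the proofs are otherwise unchanged.
\end{proof}

\section{Algorithm}

By Theorem~\ref{th:mixture}, it suffices to make $\Gamma_\tau$ small at a low temperature. We first study the stationary points of this problem and then give an algorithm for it.

\subsection{Optimization problem}

Consider the problem $\min_{z\in\Delta^\circ}\Gamma_\tau(z)$. The entropy adds the convex function $\tau(\sum_jz_j\ln z_j-\ln z_k)$ to the $k$th term of the maximum. Any DC decomposition of these terms at $\tau=0$ therefore gives one for every $\tau$. At $\tau=0$, however, a stationary point can be useless.

\begin{proposition}\label{prop:spurious}
For every $\e\in(0,\frac14)$, there is an instance with $p=2$, $M=1$, $b=0$ and all labels equal to $0$, such that $\Gamma_0$ has a local minimizer $z$ with $\ell_2(z)\ge\frac13$.
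\end{proposition}
\begin{proof}
Let $s>0$ be small. At a first point, the two domains have masses $(\e,\frac12)$ and predictions $(1,0)$. At a second point, they have masses $(\e s,\e)$ and predictions $(0,1)$. The remaining mass lies on a point where both predict $0$. With $t=z_2/z_1$,
\[
\Gamma_0=\frac{\ell_2-\ell_1}{1+t}=\frac1{1+t}\left[\frac{1/2-\e}{(1+t/(2\e))^2}+\frac{\e(1-s)t^2}{(t+s)^2}\right].
\]
At $t=0$, this expression equals $\frac12-\e$ and has negative derivative. Its value at $t=s$ tends to $\frac12-\frac34\e$ as $s\to0$. For small $s$, its minimum over $[0,s]$ is thus attained in the interior. There, $\ell_2\ge\frac12(1+s/(2\e))^{-2}\ge\frac13$.
\end{proof}

Call $z$ \emph{stationary} if the directional derivative $\Gamma_\tau'(z;a)$ is nonnegative for all $a\in\Delta-z$. For $\tau>0$, the gap tends to infinity at the boundary of $\Delta$, so only interior points matter.

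\begin{theorem}\label{th:stationary}
Let $\tau\ge\e/2$. For every $z\in\Delta^\circ$, there is $a\in\Delta-z$ with $\Gamma_\tau'(z;a)\le-\Gamma_\tau(z)$. In particular, every stationary point is a zero of $\Gamma_\tau$. If $\tau>\e/2$, the zero is unique.
\end{theorem}
\begin{proof}
Let $H$ be the Jacobian of $F$ at $z$, and let $\Delta_z$ be the set of $\nu\in\Delta$ supported on the maximizers of $F_k(z)$. Then
\[
\Gamma_\tau'(z;a)=\max_{\nu\in\Delta_z}\ \langle\nu-z,Ha\rangle-\langle F(z),a\rangle .
\]
By the minimax theorem, we can exchange this maximum with the minimum over $a\in\Delta-z$. Given $\nu$, choose $a=\nu-z$. Then $\langle a,Ha\rangle\le(\frac\e2-\tau)\sum_ka_k^2/z_k\le0$ by Lemma~\ref{lem:monotone}, and $\langle F(z),a\rangle=\Gamma_\tau(z)$. This proves the first claim. For two zeros $z,z'$, the left-hand side of \eqref{eq:monotone} vanishes, which gives uniqueness.
\end{proof}

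\subsection{Multiplicative updates}

Let $\mu=\tau-\e/2>0$ and $\alpha=\mu/(8(M+\tau)^2)$. Starting from $z^0=\unif$, define $z^{t+1}\in\Delta^\circ$ by
\begin{equation}\label{eq:update}
z^{t+1}_k\ \propto\ (z^t_k)^{1-\alpha\tau}\exp\big(\alpha\,(\ell_k(z^t)-b_k)\big).
\end{equation}
Each iteration uses one loss evaluation per source and $O(p)$ further operations. The output is the last iterate.

\begin{theorem}\label{th:rate}
For all $t\ge0$,
\[
\Gamma_\tau(z^t)\le8(M+\tau)\,p^2\exp\left(\frac{2M}{\tau}-\frac{\mu^2\,t}{32(M+\tau)^2}\right).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:rate}. It also shows that the coordinates of $\ln z^t$ differ by at most $2M/\tau$. To reach $\Gamma_\tau\le\delta$ at the critical value $\tau=\e/2>0$, it therefore suffices to reach gap $\delta/2$ at temperature $\tau+\tau\delta/(4M)$. This takes a number of iterations polynomial in $M/\e$, $M/\delta$ and $\ln p$.

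\begin{corollary}\label{cor:main}
Let $\e\le M$ and $0<\delta\le M$. After $O\big((M\ln p/\delta)^3\big)$ iterations at temperature $\tau=\frac\e2+\frac{\delta}{2\ln p}$, the iterate $z$ satisfies, for all $\lambda\in\Delta$,
\[
\cL(D_\lambda,h_z)-\langle\lambda,b\rangle\ \le\ \OPT(b)+\e+\frac\e2\KL(\lambda\,\|\,\unif)+\delta .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{th:rate} gives $\Gamma_\tau(z)\le\delta/2$. Apply Theorem~\ref{th:mixture}.
\end{proof}

The logarithm is thus paid only on concentrated targets. On mixtures with $\max_k\lambda_k\le K/p$, the excess is at most $\e(1+\frac12\ln K)+\delta$. For estimated marginals, Theorems~\ref{th:stationary} and~\ref{th:rate} hold with $\h\e$ in place of $\e$, if $\alpha$ and the rate of decay are divided by $\kappa=\max_{k,x}D_k(x)/\h D_k(x)$.

\section{Lower bounds}

We now ask whether a weaker penalty could keep the program tractable. In this section $b=0$, and instances are given by explicit tables of rational numbers. The proofs are in Appendix~\ref{app:hard}.

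\begin{theorem}\label{th:hard}
For every rational $\theta\in(0,\frac12)$, there are constants $\e,c>0$ such that finding $z$ with $\Gamma_{\theta\e}(z)\le c/p$ is PPAD-hard. This holds even if $M=1$ and all domains share a deterministic labeling function.
\end{theorem}

The reduction tunes each source to the point where the effect of its own error cancels the entropy term to second order. Its log-weight then responds to a small change of its loss like a cube root. With this amplification, very weak interactions between sources can simulate a circuit.

The entropy could be replaced by another penalty. Call a sequence of continuous nondecreasing functions $\psi_p\colon(0,1]\to\R$ a \emph{separable penalty} if $\psi_p(1)-\psi_p(\frac1{2p})\le p^{O(1)}$ and $\psi_p$ can be evaluated to any fixed accuracy in polynomial time. Define $\Gamma_\psi$ as in \eqref{eq:gap}, with
\[
F_k(z)=\ell_k(z)-\e\,\psi_p(z_k).
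\]
The DC program of \citet{HMZ17} has $\psi_p=0$. The fixed-point equation in their Lemma~2 has $\psi_p(t)$ proportional to $-1/(pt)$. Our program has $\psi_p(t)=\frac12\ln(pt)$.

\begin{theorem}\label{th:penalty}
Let $\psi$ be a separable penalty and let $0<\theta<\frac12$. Suppose that for all large $p$, all $\e>0$ and all instances with excess risks at most $\e$, every zero $z$ of $\Gamma_\psi$ satisfies
\[
\max_k\ell_k(z)\le\OPT+\theta\e\ln p .
\]
Then finding $z$ with $\Gamma_\psi(z)\le\e/p^4$ is PPAD-hard, even if $M=1$ and $\e\ge p^{-O(1)}$.
\end{theorem}

In the same parameter range, our penalty is tractable and has excess at most $(\frac12+o(1))\e\ln p$. It is therefore optimal among separable penalties, including the leading constant.

\section{Conclusion}

We showed that a single distribution-weighted combination is nearly minimax optimal for arbitrary conditionals, and that it can be found in polynomial time. We also determined exactly how much regularization the underlying program needs.

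Our lower bounds concern penalized programs. They do not exclude a different polynomial-time algorithm that finds a single combination with excess $O(\e)$, and we leave that question open. If an average of many combinations is acceptable, then Lemma~\ref{lem:average} and the standard no-regret reduction \citep{CLSS17} give excess $\e+\delta$. We have also not studied the effect of estimating the losses $\ell_k(z)$ from finite samples.

\appendix

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Let $z^*$ be the zero of $\Gamma_\tau$, and write $\osc(v)=\max_kv_k-\min_kv_k$. We have $\osc(\ell-b)\le2M$ and $\alpha\tau\le1$. Induction on \eqref{eq:update} gives $\osc(\ln z^t)\le2M/\tau$, and $z^*$ satisfies the same bound. Fix $z=z^t$ and set
\[
r=\ln z-\ln z^*,\qquad G=\ell(z)-\ell(z^*)-\tau r,\qquad J=\langle z-z^*,r\rangle=\KL(z\,\|\,z^*)+\KL(z^*\,\|\,z).
\]
Since $\min_kr_k\le0\le\max_kr_k$, we have $\|r\|_\infty\le4M/\tau$ and $\|G\|_\infty\le5M$. The vector $F(z^*)$ is constant and $G=F(z)-F(z^*)$. Hence $z_k^{t+1}\propto z_ke^{\alpha G_k}$ and $\Gamma_\tau(z)\le2\|G\|_\infty$.

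We first bound the second moment of $G$. Let $d(x)$ be the total variation distance between the weight vectors $(z_kD_k(x)/D_z(x))_k$ and $(z^*_kD_k(x)/D_{z^*}(x))_k$. Then $|h_z-h_{z^*}|\le\sqrt M\,d$, and so
\begin{equation}\label{eq:lip}
|\ell_k(z)-\ell_k(z^*)|\le2M\sum_xD_k(x)\,d(x).
\end{equation}
Apply Jensen's inequality, Pinsker's inequality, and the chain rule for the relative entropy of the joint distributions $z_kD_k(x)$ and $z^*_kD_k(x)$. This gives
\[
\sum_kz_k\big(\ell_k(z)-\ell_k(z^*)\big)^2\le4M^2\sum_xD_z(x)\,d(x)^2\le2M^2\KL(z\,\|\,z^*)\le2M^2J .
\]
(For estimated marginals, first use $D_z\le\kappa\h D_z$. This is the only place where $\kappa$ enters.) Every real $s$ satisfies $s^2\le(1+|s|)\,s(1-e^{-s})$, so $\sum_kz_kr_k^2\le(1+4M/\tau)J$. Therefore
\[
\sum_kz_kG_k^2\le(4M^2+8M\tau+2\tau^2)J\le4(M+\tau)^2J .
\]

Since $\alpha\|G\|_\infty\le1$, we can use $e^s\le1+s+s^2$. Together with \eqref{eq:monotone}, this yields
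\begin{align*}
\KL(z^*\,\|\,z^{t+1})-\KL(z^*\,\|\,z)
&=-\alpha\langle z^*,G\rangle+\ln\sum_kz_ke^{\alpha G_k}\\
&\le\alpha\langle z-z^*,G\rangle+\alpha^2\sum_kz_kG_k^2\\
&\le-\alpha\mu J+4\alpha^2(M+\tau)^2J=-\tfrac12\alpha\mu J .
\end{align*}
As $J\ge\KL(z^*\,\|\,z)$, we obtain $\KL(z^*\,\|\,z^t)\le e^{-\alpha\mu t/2}\ln p$.

Finally, $d(x)\le2\|r\|_\infty$, so \eqref{eq:lip} gives $\Gamma_\tau(z)\le8(M+\tau)\|r\|_\infty$. All coordinates of $z$ and $z^*$ are at least $e^{-2M/\tau}/p$. By Pinsker's inequality,
\[
\|r\|_\infty\le p\,e^{2M/\tau}\|z-z^*\|_\infty\le p\,e^{2M/\tau}\sqrt{\KL(z^*\,\|\,z)/2}\le p^2e^{2M/\tau-\alpha\mu t/4},
\]
which proves the theorem. \qed

\medskip
Rounding the log-weights by at most $\xi$ changes $\KL(z^*\,\|\,z^t)$ by at most $2\xi$ per step. Polynomially many bits of precision thus suffice.

\section{Proofs of the lower bounds}\label{app:hard}

We use \emph{unnormalized} instances, in which the masses of a domain need not sum to one. To normalize, divide all masses by a common number, put the missing mass on a new point where all labels and predictions are $0$, and rescale labels and predictions so that $M=1$. This multiplies all losses and excess risks by one factor. If $\e$ and $\tau$ are multiplied by the same factor, so is the gap. Note also that $h_Z$ and $\ell(Z)$ are defined for any positive vector $Z$ and do not depend on its scale.

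For any penalty, let $\bar F=\sum_kz_kF_k(z)$. If the gap at $z$ is at most $\delta$, then the terms $z_k(\bar F+\delta-F_k)$ are nonnegative and sum to $\delta$. Hence
\begin{equation}\label{eq:twosided}
-\delta/z_k\le F_k(z)-\bar F\le\delta\qquad\text{for all }k.
\end{equation}

\subsection{A cubic fixed-point problem}

In \textsc{Pure-Circuit}, each node must be assigned a value in $\{0,1,\bot\}$. The values $0$ and $1$ are called pure. There are three kinds of constraints:
\begin{itemize}
\item a NOT gate must negate a pure input;
\item a NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$;
\item a PURIFY gate has one input and two outputs; at least one output must be pure, and both must equal the input if the input is pure.
\end{itemize}
Finding a satisfying assignment is PPAD-hard, even if each node is the output of exactly one gate and the input of exactly one gate \citep[Corollary~2.3]{DFHM22}.

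\begin{lemma}\label{lem:cubic}
The following problem is PPAD-hard. The input is a loopless directed graph with in- and out-degrees at most $2$, and rationals $c_v$ and $w_{uv}$ with $|c_v|+\sum_{u\to v}|w_{uv}|\le1$. The task is to find $\xi$ such that
\begin{equation}\label{eq:cubic}
\Big|\xi_v^3-c_v-\sum_{u\to v}w_{uv}\xi_u\Big|\le\frac1{100}\qquad\text{for all }v.
\end{equation}
\end{lemma}
\begin{proof}
Any solution satisfies $\|\xi\|_\infty^3\le\max\{1,\|\xi\|_\infty\}+0.01$, so $\|\xi\|_\infty\le1.01$. Call $c_v+\sum_uw_{uv}\xi_u$ the input of $v$. Represent each circuit node $i$ by a path of three vertices. The inputs of the second and third are the values of their predecessors. Let $X_i$ be the value of the third. If the first has input at least $\frac15$, then the three values are at least $0.57$, $0.82$ and $0.93$. The symmetric statement holds for inputs at most $-\frac15$. Decode $X_i\ge0.9$ as $1$, $X_i\le-0.9$ as $0$, and any other value as $\bot$.

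The input of the first vertex is set by the gate that outputs the node. It is $-X_i$ for NOT, $-(X_i+X_j+1)/3$ for NOR, and $(2X_i\pm1)/3$ for the two outputs of PURIFY. Whenever a gate prescribes a value, this input has the right sign and magnitude at least $0.8/3>\frac15$. Also, one of the numbers $(2X_i\pm1)/3$ always has magnitude at least $\frac13$. All gates are therefore satisfied.
\end{proof}

\subsection{Entropic penalty}

\begin{lemma}\label{lem:core}
For every $B>2$, there are constants $\sigma\in(0,1)$ and $\Lambda$ for which the following problem is PPAD-hard. The input is an unnormalized instance with $q$ domains of mass at most $3$, labels $0$, predictions in $[-\frac1{2\sigma},\frac1{2\sigma}]$, excess risks at most $B$, and losses $\ell_k\le\Lambda$. The task is to find $Z\in(0,\infty)^q$ such that, for some $\gamma\in\R$,
\begin{equation}\label{eq:logit}
|\ln Z_k-\ell_k(Z)+\gamma|\le\sigma\qquad\text{for all }k.
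\end{equation}
\end{lemma}
\begin{proof}
Take an instance of Lemma~\ref{lem:cubic} with $n$ vertices. Let $s$ be a small constant with $1/s$ an integer, and let $\sigma=s^7$. The constants in $O(\cdot)$ below are absolute.

\emph{Construction.} There is one domain for each vertex, and there are $N=n/\sigma^2$ identical \emph{anchor} domains. Each vertex $v$ has a point $o_v$, and each edge $u\to v$ has a point $o_{uv}$. The pairs (mass, prediction) at these points are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& each anchor & domain $v$ & domain $u$\\
\midrule
$o_v$ & $\big(2\sigma/N,\ -1/(2\sigma)\big)$ & $(2,\ 1)$ & \\
$o_{uv}$ & $(1/N,\ 1)$ & $(s,\ 1)$ & $(s^3,\ 1+w_{uv}/6)$\\
\bottomrule
\end{tabular}
\end{center}
Other domains have no mass there. Let $\bar Z$ be the average weight of the anchors, $t_v=Z_v/\bar Z$ and $r_v=\ln t_v$. Then
\[
h_Z(o_v)=\frac{t_v-1/2}{t_v+\sigma},\qquad
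h_Z(o_{uv})=1+\frac{w_{uv}}6\cdot\frac{s^3t_u}{1+st_v+s^3t_u}.
\]
Each domain also has a private point, where it predicts $1$. For an anchor, its mass is $\frac12+4s$. For domain $v$, its mass is $4s+c_vs^6/3-m_v$, where $m_v\in[0,3s]$ is the loss of $v$ on the edge points when all $t_u=1$.

The excess risk of domain $v$ is $2+O(s)$, which is at most $B$ for small $s$. The points $o_v$ and $o_{uv}$ together contribute at most $n(\frac1{2\sigma}+3)/N\le\sigma$ to the excess risk of an anchor, and likewise to its loss under any $h_Z$. So an anchor has excess risk below $2$ and loss $\frac12+4s+O(\sigma)$. All losses are at most $\Lambda=\sigma^{-2}$.

\emph{Analysis.} Let $Z$ satisfy \eqref{eq:logit}. All anchors have the same loss $\ell_0$, so $r_v=\ell_v-\ell_0+O(\sigma)$. Let $Q_{uv}$ be $h_Z(o_{uv})^2$ minus its value at $t_u=t_v=1$. Then
\begin{equation}\label{eq:node}
r_v-2h_Z(o_v)^2+\frac12=\frac{c_vs^6}3+s\sum_{u\to v}Q_{uv}+s^3\sum_{v\to u}Q_{vu}+O(s^7).
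\end{equation}
Since $|Q_{uv}|\le1$, the right-hand side is $O(s)$, and so $r_v\ge-1$. The left-hand side therefore equals $\phi(r_v)+O(\sigma)$, where
\[
\phi(r)=r-2\big(1-\tfrac12e^{-r}\big)^2+\tfrac12,\qquad\phi(0)=0,\qquad\phi'(r)=(1-e^{-r})^2 .
\]
The function $\phi$ is strictly increasing, and $\phi(r)=r^3/3+O(r^4)$ near $0$. Hence $R:=\max_v|r_v|=O(s^{1/3})$.

On $[-R,R]^2$, the derivative of $Q_{uv}$ in $r_u$ is $\frac13w_{uv}s^3(1+O(s+R))$, and its derivative in $r_v$ is $O(s^4)$. Thus $Q_{uv}=\frac13w_{uv}s^3r_u+O(s^4R+s^3R^2)$. Put $\xi_v=r_v/s^2$ and divide \eqref{eq:node} by $s^6/3$:
\[
\xi_v^3\big(1+O(s^{1/3})\big)=c_v+\sum_{u\to v}w_{uv}\xi_u+O\big(s^{1/3}(1+\|\xi\|_\infty)\big).
\]
At a vertex maximizing $|\xi_v|$, this shows that $\|\xi\|_\infty=O(1)$. The error in \eqref{eq:cubic} is then $O(s^{1/3})$, which is below $\frac1{200}$ for small $s$. A rational approximation of $\xi$ solves \eqref{eq:cubic}.
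\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Apply Lemma~\ref{lem:core} with $B=1/\theta$. Before normalization, take $p=q$, $\e=B$ and $\tau=1$. Suppose that $\Gamma_1(z)\le\delta:=\sigma e^{-\Lambda-1}/p$. Since $\bar F\le\Lambda$ and $\ell_k\ge0$, the upper bound in \eqref{eq:twosided} gives $z_k\ge e^{-\Lambda-1}/p$. Then \eqref{eq:twosided} gives $|F_k-\bar F|\le\sigma$ for all $k$, which is \eqref{eq:logit}. Normalization multiplies $\e$, $\tau$ and $\delta$ by the constant $\sigma^2/3$.
\end{proof}

\subsection{General penalties}

\begin{proof}[Proof of Theorem~\ref{th:penalty}]
We first show that the penalty grows slowly below some scale $t_0$. We then replace each domain of Lemma~\ref{lem:core} by a population of copies whose total weight behaves as it would under the entropic penalty.

Choose rationals $B>2$, $\beta<1$ and $a\in(0,\frac12)$ with $B\theta<\beta(1-2a)$. Let $R_p=\psi_p(p^{-a})-\psi_p(p^{a-1})$.

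\emph{Step 1: the range of the penalty.} Let $c=2p^{-a}$. Consider a single input and exact predictors. Domain $1$ has label $1$. The other domains have labels of mean $0$ and variance $1-2c$. Predicting $c$ shows that $\OPT\le(1-c)^2$. If $z_1=t$ and the other weights are equal, then for $k>1$,
\[
F_1-F_k=2(c-t)-\e\big[\psi_p(t)-\psi_p\big(\tfrac{1-t}{p-1}\big)\big].
\]
For large $p$ and small $\e$, this vanishes at some $t\in[c/2,c]$, which gives a zero of $\Gamma_\psi$. There,
\[
\ell_1-\OPT\ge(1-t)^2-(1-c)^2\ge2(1-c)(c-t)\ge(1-c)\,\e R_p .
\]
The hypothesis thus implies $R_p\le(\theta+o(1))\ln p$.

\emph{Step 2: the scale.} Let $\Psi=B\psi_p$. Among the powers of two in $[p^{a-1},p^{-a}]$, let $t_0$ minimize $\Psi(t)-\beta\ln t$ up to an additive error of $1$. Comparison with the largest of these powers gives $\beta\ln(p^{-a}/t_0)\le BR_p+O(1)$. By Step 1 and the choice of constants, $t_0/p^{a-1}\to\infty$. Rounding $t$ down to a power of two gives
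\begin{equation}\label{eq:slow}
\Psi(t)\ge\Psi(t_0)+\beta\ln(t/t_0)-2\qquad\text{for }2p^{a-1}\le t\le t_0 .
\end{equation}

Take an instance of Lemma~\ref{lem:core} with $q$ domains. Let $W$ and $1/\eta$ be large integer constants, and let $p\ge q^{2/a}$ be polynomial in $q$ and large compared with them. Constants in $O(\cdot)$ do not depend on $W$ or $\eta$, and $o(\cdot)$ refers to $p\to\infty$. With $A=4W$, define
\[
S(t)=A-A\Big(1+\frac t{At_0}\Big)^{-2},\qquad G(t)=\Psi(t)-\Psi(t_0)+S(t).
\]
The function $G$ is strictly increasing. Let $\zeta(y)=\sup\{t\in(0,1]\colon G(t)\le y\}$, with $\sup\emptyset=0$. For $t\le At_0$, concavity gives $\frac34t/t_0\le S(t)\le2t/t_0$. Together with \eqref{eq:slow}, this shows that $\zeta(2)\ge t_0$ and
\[
\zeta(y)\le t_0\big(1+\tfrac43y\big)\ \text{ on }[0,2W],\qquad
\zeta(y)\le t_0\,e^{(y+3)/\beta}\ \text{ on }[-2W,-3].
\]
Let $\omega(y)=e^{-y}\zeta(y)/t_0$. Since $\beta<1$, we have $\omega(y)=O(e^{-c_0|y|})$ on $[-2W,2W]$, for some $c_0>0$ that depends only on $\beta$. Hence $I=\int_{-2W}^{2W}\omega$ satisfies $e^{-3}\le I=O(1)$.

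\emph{Step 3: the instance.} For each $k\in[q]$ and $j=0,\dots,2W/\eta$, create $n_j$ copies of domain $k$, where $n_j$ is an integer within $1$ of $\eta e^{j\eta-W}/(qt_0)$. There are $o(p)$ copies in all. Add \emph{filler} domains, with no mass on the existing points, to reach $p$ domains.

Fix an integer $P\ge2W+\Psi(1)-\Psi(\frac1{2p})+3$ of polynomial magnitude. For each copy $i$, of type $(k,j)$, add two points.
\begin{itemize}
\item The first is private to $i$. It has mass $P-j\eta$ and a uniform label in $\{-1,1\}$.
\item At the second, each of the $p$ domains has mass $A^2t_0$ with label $0$, and $i$ has an additional mass $A$ with label $1$.
\end{itemize}
At these points, each predictor equals the regression function of its domain. The excess risks thus remain at most $B$, and we take $\e=B$. All masses are polynomial in $p$, so $\e\ge p^{-O(1)}$ after normalization.

At the second point, $h_z=z_i/(At_0+z_i)$. Every domain incurs the loss $A^2t_0h_z^2$ there, and $i$ incurs the additional loss $A-S(z_i)$. Let $C(z)$ be the sum of these common losses, and let $Z_k$ be the total weight of the copies of domain $k$. A filler has loss $C(z)$. A copy $i$ of type $(k,j)$ has loss
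\[
C(z)+\ell_k(Z)+P-j\eta+A-S(z_i),
\]
where $\ell_k$ refers to the instance of Lemma~\ref{lem:core}.

\emph{Step 4: decoding.} Suppose that $\Gamma_\psi(z)\le\e/p^4$, which is at most $\delta:=p^{-3}$. If a filler had weight above $\frac1{2p}$, then \eqref{eq:twosided} would give $\bar F\le C(z)-\Psi(\frac1{2p})+1$. By the choice of $P$, every copy would then have $F_i\ge\bar F+2$, contradicting \eqref{eq:twosided}. So $\frac12\le\sum_kZ_k\le1$.

For a copy $i$ of type $(k,j)$, we can write $F_i-\bar F=Y_k-j\eta-G(z_i)$, where $Y_k-\ell_k(Z)$ does not depend on $k$. Apply \eqref{eq:twosided}, distinguishing whether $z_i\ge\delta/\eta$:
\[
\zeta(Y_k-j\eta-\eta)\le z_i\le\zeta(Y_k-j\eta+\eta)+\delta/\eta .
\]
Let $T(Y)=q\sum_jn_j\zeta(Y-j\eta)$, a nondecreasing function. Summing over the copies gives
\begin{equation}\label{eq:sandwich}
T(Y_k-\eta)\le qZ_k\le T(Y_k+\eta)+o(1).
\end{equation}
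Since $qt_0=o(1)$, we have $T(Y)=(1+o(1))\,e^{Y-W}\,\eta\sum_j\omega(Y-j\eta)$. As $\zeta$ is nondecreasing,
\[
e^{-\eta}\int_{y-\eta}^y\omega\ \le\ \eta\,\omega(y)\ \le\ e^{\eta}\int_y^{y+\eta}\omega .
\]
If $|Y-W|\le W/2$, the points $Y-j\eta$ span an interval that contains $[-W/2,W/2]$ and lies in $[-3W/2,3W/2]$. For such $Y$,
\begin{equation}\label{eq:exp}
\ln T(Y)=Y-W+\ln I+O(\eta+e^{-c_0W/2})+o(1).
\end{equation}

Some $k$ has $qZ_k\ge\frac12$, and some $k$ has $qZ_k\le1$. By \eqref{eq:sandwich}, \eqref{eq:exp} and the monotonicity of $T$, some $Y_k$ is at least $W-O(1)$, and some $Y_k$ is at most $W+O(1)$. The $Y_k$ differ by at most $\Lambda$, so all of them are $W+O(1)$. For large $W$, \eqref{eq:exp} therefore applies to every $Y_k\pm\eta$, and \eqref{eq:sandwich} gives
\[
\ln(qZ_k)=Y_k-W+\ln I+O(\eta+e^{-c_0W/2})+o(1).
\]
For $W$, $1/\eta$ and then $p$ large enough, the error is at most $\sigma$. Thus $Z$ satisfies \eqref{eq:logit}, which completes the reduction.
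\end{proof}

\end{document}
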